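\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\RR}{\mathcal R}
\newcommand{\FFF}{\mathcal F}
\newcommand{\THH}{\widetilde H}

\begin{document}

\title{A Short Constructive Proof of Approximate Controllability for the Heat Equation on a Half-Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fardigola and Khalina proved that the system $w_t=w_{xx}$, $w(0,\cdot)=u$, $x>0$, $t\in(0,T)$, with controls $u\in L^\infty(0,T)$ is approximately controllable in $L^2(0,+\infty)$ for every $T>0$. We derive this theorem from one elementary integral and the Weierstrass approximation theorem. With $q=e^{-x^2/(4T)}$, every state $x^{-1}q(1-q)P(q)$, where $P$ is a polynomial, is reached exactly from the origin. The control is read off from the coefficients of $P$, and these states are dense. As a complement, we adapt a known argument to reprove that no nonzero $L^2$-state can be steered exactly to the origin by a bounded control.

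\medskip\noindent\textsl{Key words:} heat equation, reachability, approximate reachability, approximate controllability, Weierstrass approximation theorem.

\smallskip\noindent\textsl{Mathematical Subject Classification 2010:} 93B05, 35K05, 41A10.
\end{abstract}

\section{Introduction}

This note deals with the heat equation
\begin{align}
&w_t=w_{xx},&& x\in(0,+\infty),\ t\in(0,T),\label{eq}\\
\intertext{with the Dirichlet control}
&w(0,\cdot)=u,&& t\in(0,T),\label{bc}\\
\intertext{and the initial state}
&w(\cdot,0)=w^0,&& x\in(0,+\infty).\label{ic}
\end{align}
Here $T>0$, $u\in L^\infty(0,T)$, and $w^0\in L^2(0,+\infty)$. The main result of Fardigola and Khalina \cite[Theorems 5.2 and 7.2]{FK} states that, whatever $T$ and $w^0$ are, a suitable $u$ brings $w(\cdot,T)$ arbitrarily close in $L^2(0,+\infty)$ to any prescribed $w^T\in L^2(0,+\infty)$. Our purpose is to give a simple proof of this theorem which, like the original one, exhibits the controls.

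System \eqref{eq}--\eqref{ic} with $L^2$-controls was studied by Micu and Zuazua \cite{MZ}, who proved the lack of null-controllability and also stated approximate controllability. The proof in \cite{FK} passes to the Fourier transform and expands the target in Hermite functions. Each Hermite function is approached by means of step controls converging to combinations of derivatives of the Dirac distribution, and the errors are summed with the help of Stirling's formula. The theorem was later extended to variable coefficients in \cite{FK2}.

The shortest other proof known to us is the standard duality argument. If $f$ is orthogonal to all states reachable from the origin, an interchange of integrals shows that
\[
\int_0^\infty xf(x)e^{-sx^2}\,dx=0,\qquad s>\frac1{4T}.
\]
Then $f=0$ by Lerch's uniqueness theorem for the Laplace transform, and density follows from the projection theorem. This argument exhibits no control. Its weight is carried by Lerch's theorem, which in turn is proved by an exponential substitution and the Weierstrass theorem \cite[Chap.~II]{Wi}.

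We borrow that substitution and apply it to the target itself. This is possible because the boundary heat kernel, divided by $\sqrt{T-t}$, has an elementary primitive in $t$. At the instants $t=T-T/n$, this primitive is a constant multiple of $q^n/x$, where $q=e^{-x^2/(4T)}$. Hence every state
\[
\frac{q(1-q)}{x}\,P(q),\qquad P\text{ a polynomial},
\]
is reached \emph{exactly} by an explicit bounded control, and it remains to approximate a continuous function on $[0,1]$ by $P$. Beyond the classical formula for the solution, the proof uses no integral transform, duality, uniqueness theorem, special functions, or singular limit of controls.

Two related ideas should be credited. On a bounded interval, Laroche, Martin and Rouchon \cite{LMR} obtained approximate controllability by reaching polynomial states exactly, with controls given by series of derivatives of Gevrey functions. On a half-axis, the fact that the end state is essentially a Laplace transform in $x^2$ is well known. It underlies the descriptions of reachable states by spaces of analytic functions on a sector, see \cite{AHS,Or} and also \cite{LG}. None of these results is used below.

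Sections \ref{n} and \ref{p} fix the notation and recall the solution formula. The proof itself consists of Theorem \ref{exact} in Section \ref{r} and Theorem \ref{main} in Section \ref{ar}. Remark \ref{bern} gives formulas for the controls and proves the case of the Weierstrass theorem that we need. Section \ref{c} is an independent complement: following Kalimeris and \"Ozsar\i\ \cite{KO}, we reprove the lack of null-controllability \cite[Theorem 6.2]{FK}. Arbitrary initial states are treated in Section \ref{ac}, and Section \ref{ex} contains an example. The moment criteria of \cite[Section 4]{FK} are neither used nor revisited.

\section{Notation}\label{n}

We write $\THH^m$ for the space of odd elements of the Sobolev space $H^m(\R)$, $\|\cdot\|$ for the norm of $L^2(\R)$, and $\FFF$ for the unitary Fourier transform. Odd extension maps $L^2(0,+\infty)$ onto $\THH^0$ and multiplies norms by $\sqrt2$. The scalars may be real or complex.

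The time $T>0$ is arbitrary and fixed. Put
\[
q(x)=e^{-\frac{x^2}{4T}},\qquad
\rho(x)=\frac{q(x)-q(x)^2}{x},\qquad x\ne0.
\]
The function $q$ is even and maps $(0,+\infty)$ diffeomorphically onto $(0,1)$. The function $\rho$ is odd, and $0<\rho(x)\le xq(x)/(4T)$ for $x>0$. In particular, $\rho\in\THH^0$.

\section{Preliminary}\label{p}

As in \cite{FK}, problem \eqref{eq}--\eqref{ic} is understood in terms of the odd extensions $W$ and $W^0$ of $w$ and $w^0$:
\begin{equation}\label{sys}
W_t=W_{xx}-2u\delta',\quad t\in(0,T),\qquad W(\cdot,0)=W^0\in\THH^0,
\end{equation}
where $W(\cdot,t)\in\THH^0$, $W_t(\cdot,t)\in\THH^{-2}$, and $\delta$ is the Dirac distribution in $x$. Let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$. The unique solution of \eqref{sys} is given by Duhamel's formula
\[
W(\cdot,t)=G_t*W^0-2\int_0^tG_\xi'\,u(t-\xi)\,d\xi ,
\]
where the prime denotes the derivative in $x$. The integral converges in $\THH^0$ because $\|G'_\xi\|=\xi^{-3/4}\|G_1'\|$. For $x>0$, this is the classical solution of the quarter-plane problem \cite[Chap.~4]{Ca}. At $t=T$ it reads
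\begin{equation}\label{sol}
W(\cdot,T)=G_T*W^0+\Phi u,\qquad
(\Phi u)(x)=\frac{x}{2\sqrt\pi}\int_0^Te^{-\frac{x^2}{4\xi}}\,\frac{u(T-\xi)}{\xi^{3/2}}\,d\xi ,
\end{equation}
and $\Phi:L^\infty(0,T)\to\THH^0$ is a bounded linear operator.

\section{Reachability}\label{r}

\begin{definition}
For $W^0\in\THH^0$, the elements of the set
\[
\RR_T(W^0)=\{G_T*W^0+\Phi u\mid u\in L^\infty(0,T)\}
\]
are called \emph{reachable} from $W^0$ in time $T$.
\end{definition}

To a polynomial $P(y)=\sum_{n=0}^Nc_ny^n$ we assign the control $u_P$ given by
\begin{equation}\label{control}
u_P(T-\xi)=
\begin{cases}
\dfrac{c_n}2\sqrt{\dfrac\pi\xi}, & \dfrac T{n+2}<\xi<\dfrac T{n+1},\quad n=0,\dots,N,\\[3mm]
0, & 0<\xi<\dfrac T{N+2}.
\end{cases}
\end{equation}
The right-hand side vanishes near $\xi=0$, so $u_P\in L^\infty(0,T)$.

\begin{theorem}\label{exact}
For every polynomial $P$ we have $\Phi u_P=\rho\,P(q)$. In particular, $\rho\,P(q)\in\RR_T(0)$.
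\end{theorem}

\begin{proof}
For $x\ne0$, the function $\frac1xe^{-x^2/(4\xi)}$ is a primitive of $\frac x{4\xi^2}e^{-x^2/(4\xi)}$ with respect to $\xi$. Hence \eqref{sol} and \eqref{control} give
\[
(\Phi u_P)(x)=\sum_{n=0}^Nc_n\int_{T/(n+2)}^{T/(n+1)}\frac x{4\xi^2}\,e^{-\frac{x^2}{4\xi}}\,d\xi
=\sum_{n=0}^Nc_n\frac{q^{n+1}-q^{n+2}}x=\rho\,P(q).\qedhere
\]
\end{proof}

\section{Approximate reachability}\label{ar}

\begin{definition}
The elements of the closure of $\RR_T(W^0)$ in $\THH^0$ are called \emph{approximately reachable} from $W^0$ in time $T$.
\end{definition}

\begin{theorem}[{\cite[Theorem 5.2]{FK}}]\label{main}
For every $T>0$, all states in $\THH^0$ are approximately reachable from the origin, that is, $\overline{\RR_T(0)}=\THH^0$.
\end{theorem}

\begin{proof}
Smooth odd functions with compact support in $\R\setminus\{0\}$ are dense in $\THH^0$, so it suffices to approximate one such function $f$. Define $g$ on $[0,1]$ by
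\begin{equation}\label{g}
g(q(x))=\frac{f(x)}{\rho(x)},\quad x>0,\qquad g(0)=g(1)=0.
\end{equation}
The function $g$ is smooth on $[0,1]$, since it vanishes near both endpoints. By parity, $f=\rho\,g(q)$ for all $x\ne0$. Theorem \ref{exact} now gives, for every polynomial $P$,
\begin{equation}\label{err}
\|f-\Phi u_P\|=\bigl\|\rho\,\bigl(g(q)-P(q)\bigr)\bigr\|\le\|\rho\|\max_{[0,1]}|g-P|.
\end{equation}
By the Weierstrass theorem, $g$ is a uniform limit of polynomials on $[0,1]$. Thus the right-hand side can be made arbitrarily small.
\end{proof}

\begin{remark}\label{bern}
Bernstein's proof of the Weierstrass theorem \cite{Be} makes the last step explicit. For $N\in\N$, put
\[
b_k(y)=\binom Nky^k(1-y)^{N-k},\qquad P_N=\sum_{k=0}^Ng(k/N)\,b_k.
\]
On $[0,1]$ we have $b_k\ge0$, $\sum_kb_k=1$, and $\sum_k(y-k/N)^2b_k(y)=y(1-y)/N$ (the binomial variance). By the mean value and Cauchy--Schwarz inequalities,
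\[
|g(y)-P_N(y)|\le\max|g'|\sum_{k=0}^N\Bigl|y-\frac kN\Bigr|\,b_k(y)\le\frac{\max|g'|}{2\sqrt N}.
\]
Expanding $P_N$ in powers of $y$ and using \eqref{err}, we see that, for $f$ and $g$ as in the proof, control \eqref{control} with
\[
c_n=\binom Nn\sum_{k=0}^n(-1)^{n-k}\binom nk\,g\Bigl(\frac kN\Bigr),\qquad n=0,\dots,N,
\]
steers the origin to within $\|\rho\|\max|g'|/(2\sqrt N)$ of $f$.
\end{remark}

\begin{remark}
The controls in \cite{FK} are step functions. This can be arranged here too, since $u_P$ is a uniform limit of step functions and $\Phi$ is bounded.
\end{remark}

\section{Controllability}\label{c}

This section shows that approximate controllability cannot be improved to exact controllability, even for the zero target. It is not used elsewhere.

\begin{definition}
We call $W^0\in\THH^0$ \emph{null-controllable} in time $T$ when $\RR_T(W^0)$ contains the origin.
\end{definition}

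\begin{theorem}[{\cite[Theorem 6.2]{FK}, cf.\ \cite{MZ}}]
For every $T>0$, the only state in $\THH^0$ that is null-controllable in time $T$ is $W^0=0$.
\end{theorem}

For $W^0\in L^1\cap L^2$, the problem was reduced in \cite{KO} to the classical lemma on bounded moments \cite[p.~167]{Yo}. We add an integration in $\sigma$, which removes the assumption $W^0\in L^1$, and include the usual proof of that lemma, based on Phragm\'en's discontinuous factor.

\begin{proof}
Suppose that $G_T*W^0+\Phi u=0$. Taking Fourier transforms and multiplying by $e^{T\sigma^2}$, we get
\begin{equation}\label{null}
(\FFF W^0)(\sigma)=\sqrt{\frac2\pi}\,i\sigma\int_0^Te^{t\sigma^2}u(t)\,dt\qquad\text{for a.e. }\sigma\in\R.
\end{equation}
Put $h(t)=u(t)(e^t-1)/t$ and $m_n=\int_0^Te^{nt}h(t)\,dt$, $n\in\N$. The integral of the right-hand side of \eqref{null} over $(\sqrt n,\sqrt{n+1})$ equals $im_n/\sqrt{2\pi}$. This interval has length less than $1$, so $|m_n|\le M:=\sqrt{2\pi}\,\|W^0\|$. For $\tau\in(0,T)$, the exponential series yields
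\[
\left|\int_0^T\Bigl(1-\exp\bigl(-e^{n(t-\tau)}\bigr)\Bigr)h(t)\,dt\right|
=\left|\sum_{k=1}^\infty\frac{(-1)^{k-1}}{k!}\,e^{-kn\tau}m_{kn}\right|\le(e-1)Me^{-n\tau}.
\]
The factor in front of $h$ lies in $[0,1]$. As $n\to\infty$, it tends to $0$ for $t<\tau$ and to $1$ for $t>\tau$. By dominated convergence, $\int_\tau^Th(t)\,dt=0$ for all $\tau\in(0,T)$. Therefore $u=0$ a.e., and \eqref{null} gives $W^0=0$.
\end{proof}

\section{Approximate controllability}\label{ac}

\begin{definition}
We call $W^0\in\THH^0$ \emph{approximately controllable} to $W^T\in\THH^0$ in time $T$ when, for every $\varepsilon>0$, some $u\in L^\infty(0,T)$ makes the solution of \eqref{sys} satisfy $\|W(\cdot,T)-W^T\|<\varepsilon$.
\end{definition}

\begin{theorem}[{\cite[Theorem 7.2]{FK}}]
For all $T>0$ and all $W^0,W^T\in\THH^0$, the state $W^0$ is approximately controllable to $W^T$ in time $T$.
\end{theorem}

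\begin{proof}
Apply Theorem \ref{main} to $W^T-G_T*W^0\in\THH^0$ and use \eqref{sol}.
\end{proof}

Restriction to $x>0$ gives the result for system \eqref{eq}--\eqref{ic} stated in the Introduction.

\section{Example}\label{ex}

The construction of Section \ref{ar} can also be applied directly to some targets without compact support.

\begin{example}
Take $W^0=0$ and $W^T(x)=xe^{-x^2/(2T)}$. Since $x^2=-4T\ln q$, we have $W^T=\rho\,g(q)$, where
\[
g(y)=-\frac{4Ty\ln y}{1-y}=4Ty\sum_{k=0}^\infty\frac{(1-y)^k}{k+1},\qquad 0<y<1.
\]
Let $P_N$ be the polynomial formed by the terms with $k<N$. Comparing the remainder with a geometric series, we get $0\le g-P_N\le4T/(N+1)$. As in \eqref{err},
\[
\|W^T-\Phi u_{P_N}\|\le\frac{4T\|\rho\|}{N+1}.
\]
For instance, $P_2(y)=6Ty-2Ty^2$. The corresponding control equals $3T\sqrt{\pi/(T-t)}$ on $(T/2,2T/3)$, equals $-T\sqrt{\pi/(T-t)}$ on $(2T/3,3T/4)$, and vanishes elsewhere.
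\end{example}

\end{document}
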